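# Confidence Costs More in Nonconvex Stochastic Optimization Than in Mean Estimation: The Minimax Complexity at Every Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding an $\varepsilon$-stationary point of a smooth nonconvex function from stochastic gradients is the standard theoretical model of training. Its query complexity is known at constant failure probability $\delta$, but not as a function of $\delta$. A natural guess is that confidence costs what it costs when estimating one gradient. We refute this guess and determine the complexity up to constant factors for every $\delta\le 1/4$. For smoothness $L$, initial gap $\Delta$, noise variance $\sigma^2$ and $\varepsilon\le c\min\{\sigma,\sqrt{\Delta L}\}$, the optimal budget is of order

$$\frac{\Delta L\sigma^2}{\varepsilon^4}+\left(\frac{\sigma^2}{\varepsilon^2}\ln^2\frac{\Delta L}{\varepsilon^2}+\frac{\sqrt{\Delta L}}{\varepsilon\,\ln(1+\Delta L/\sigma^2)}\right)\ln\frac1\delta .$$

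The squared logarithm is necessary even for bounded noise in one dimension. The last term is caused by heavy tails. Both disappear if the budget only has to hold in expectation. We prove the corresponding result under a bounded $p$-th moment for every $p\in(1,2]$. We also give one algorithm, told neither $\varepsilon$ nor $\delta$, that is optimal for all of their values simultaneously.

## 1 Introduction

Stochastic gradient methods for nonconvex objectives are usually judged by how many queries they need to find a point with $\|\nabla f(x)\|\le\varepsilon$. Under bounded variance, two quantities govern the answer. The first is $N=\Delta L/\varepsilon^2$, the number of steps of exact gradient descent. The second is $b=\sigma^2/\varepsilon^2$, the number of samples needed to estimate one gradient to accuracy $\varepsilon$. SGD uses $O(bN)$ queries (Ghadimi & Lan, 2013), and this is optimal (Arjevani et al., 2023).

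These results control the expected gradient norm. A user who runs the method once wants the returned point to be stationary with probability $1-\delta$. The cost of this requirement can be counted in two ways. In the *fixed-budget* setting (FB), which is the usual one in optimization, the number of queries has a hard cap. In the *fixed-confidence* setting (FC), the algorithm decides when to stop and pays its expected number of queries.

Existing results leave the dependence on $\ell=\ln(1/\delta)$ undetermined. Estimating one gradient costs $b\ell$ queries, even with heavy tails. Under sub-Gaussian noise, $O(bN+b\ell)$ steps of SGD make the *average* squared gradient norm small (Liu et al., 2023). That bound does not say which iterate to return, and no fixed averaging of the iterates can replace the choice (Drori & Shamir, 2020). The classical way of returning one point is to repeat and validate, which costs $bN\ell+b\ell^2$ even with light tails (Ghadimi & Lan, 2013). We therefore ask:

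> *How many stochastic gradients are needed to return one stationary point with probability $1-\delta$? Is $bN+b\ell$ enough?*

We answer the first question up to constant factors, and the answer to the second is no. The optimal budget is

$$bN+\big(b\ln^2N+J\big)\,\ell,\qquad J=\frac{\sqrt N}{\ln(1+\Delta L/\sigma^2)} .$$

Section 3 states this result for all moment orders $p\in(1,2]$ and gives the algorithm. Section 4 gives the two lower bounds behind the terms $b\ln^2N$ and $J$, both in dimension one. Section 5 removes $\varepsilon$ and $\delta$ from the input at no loss.

Section 6 draws three consequences: the minimax error exponent, its sub-Gaussian counterpart, and a separation between FB and FC that can be polynomial in $N$. Table 1 compares the bounds. The squared logarithm has a counterpart in infinite-armed bandits (Grossman & Moshkovitz, 2016; Gong & Sellke, 2023), and we use ideas from both papers. Appendix A gives details and further related work.

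**Table 1.** Query bounds for $p=2$, up to constants.

| Result | Noise | Guarantee | Queries |
|---|---|---|---|
| Arjevani et al. (2023), lower bound | variance | in expectation | $bN$ |
| Ghadimi & Lan (2013) | variance | one point, FB | $bN\ell+b\ell^2/\delta$ |
| Ghadimi & Lan (2013) | sub-Gaussian | one point, FB | $bN\ell+b\ell^2$ |
| Liu et al. (2023) | sub-Gaussian | average over iterates | $bN+b\ell$ |
| **Theorem 3.1 (tight)** | variance | one point, FB | $bN+(b\ln^2N+J)\ell$ |
| **Theorem 6.3 (tight)** | variance | one point, FC | $bN+b\ell$ |

Our results concern oracles that return gradients only, with fresh noise at every query. Function values and shared random seeds define different problems.

## 2 Preliminaries

**Notations.** Fix $p\in(1,2]$ and let $q=p/(p-1)\ge2$. Positive constants $c,C,c_0,C_1,\dots$, and those hidden in $\lesssim$, $\asymp$, $O(\cdot)$ and $\Theta(\cdot)$, depend only on $p$. Unnumbered constants may change between occurrences. Norms are Euclidean.

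**The stationary point problem.** An instance consists of a dimension $d$, a function $f:\mathbb R^d\to\mathbb R$ and an oracle. The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. A query at $x$ returns a fresh sample $g$ from a distribution that depends only on $x$ and satisfies

$$\mathbb E g=\nabla f(x),\qquad \mathbb E\|g-\nabla f(x)\|^p\le\sigma^p .$$

Algorithms may be randomized and know $d,p,\Delta,L,\sigma$. An algorithm is *$(\varepsilon,\delta)$-correct* if its output satisfies $\mathbb P(\|\nabla f(\hat x)\|>\varepsilon)\le\delta$ on every instance.

**The fixed-budget setting (FB).** $T_{\rm FB}(\varepsilon,\delta)$ is the least $T$ such that some $(\varepsilon,\delta)$-correct algorithm never makes more than $T$ queries.

**The fixed-confidence setting (FC).** $T_{\rm FC}(\varepsilon,\delta)$ is the infimum, over $(\varepsilon,\delta)$-correct algorithms, of the worst-case expected number of queries. Clearly $T_{\rm FC}\le T_{\rm FB}$.

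**Complexity parameters.** Let $\varepsilon_0=\min\{\sigma,\sqrt{\Delta L}\}$ and $h(r)=\ln(1+(r/\sigma)^q)$. For $\varepsilon\le\varepsilon_0/2$, define

$$N=\frac{\Delta L}{\varepsilon^2},\qquad b=\Big(\frac\sigma\varepsilon\Big)^q,\qquad J=\frac{\sqrt N}{h(\sqrt{\Delta L})},\qquad A=b\ln^2N+J .$$

All four increase as $\varepsilon$ decreases. Dividing $\varepsilon$ by a constant changes each by at most a constant factor.

We often use $h(r)\ge\frac12(r/\sigma)^q$ for $r\le\sigma$. Together with $h(\sigma)=\ln 2$, this gives

$$J\le 2b\ \text{ if }\Delta L\le\sigma^2,\qquad J\le2\sqrt N\ \text{ otherwise},\qquad b\le A\lesssim b\sqrt N. \tag{1}$$

**Estimating and testing a gradient.** We need one estimator whose error is controlled at every scale. It is built from standard ingredients in Appendix F.

**Lemma 2.1.** *For every $m\ge1$ there is an estimator $\mathrm{Est}(x,m)$, using at most $m$ queries at $x$, such that*
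$$\mathbb P\big(\|\mathrm{Est}(x,m)-\nabla f(x)\|>r\big)\le2e^{-c_0mh(r)}\qquad\text{for all }r>0 .$$

For $s\ge1$, let $\mathrm{Test}(x,\varepsilon,s)$ pass when $\|\mathrm{Est}(x,\lceil Cbs\rceil)\|\le3\varepsilon/4$. Call $x$ *good* if $\|\nabla f(x)\|\le\varepsilon/2$ and *bad* if $\|\nabla f(x)\|>\varepsilon$. For large enough $C$, Lemma 2.1 with $r=\varepsilon/4$ shows that a good point fails, and a bad point passes, each with probability at most $e^{-s}$. The test costs $O(bs)$ queries.

## 3 From Many Iterates to One Point

**Theorem 3.1 (Minimax fixed-budget complexity).** *For all $\varepsilon\le c\,\varepsilon_0$ and $\delta\in(0,1/4]$,*
$$T_{\rm FB}(\varepsilon,\delta)\asymp bN+A\ln(1/\delta).$$

This section covers the upper bound.

**Warm up: repeat and validate.** Run a constant-confidence method $O(\ell)$ times and test each output with $s=O(\ell)$. This costs $O(bN\ell+b\ell^2)$ queries. It repeats the whole descent for each unit of confidence, and it tests every candidate at full confidence. Algorithm 1 avoids both expenses.

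**The Descend-and-Select algorithm.** We perform one descent with normalized steps. A wrong gradient estimate then moves the iterate only a short distance, so many wrong estimates are needed to spoil the run.

We then examine the iterates with tests of doubling length. The difficulty is a point that is neither good nor bad: it could pass the short tests and fail an expensive one. We use the moving thresholds of Grossman & Moshkovitz (2016), which make this unlikely for every point.

> **Algorithm 1: $\mathrm{DS}(\varepsilon,\ell)$**
>
> 1. *Descend.* Set $\gamma=\varepsilon/12$, $K=\lceil2\Delta L/\gamma^2\rceil$, $m=\lceil C(b+(b+J)\ell/K)\rceil$ and $x_1=0$. For $t=1,\dots,K$, compute $\hat g_t=\mathrm{Est}(x_t,m)$ and set $x_{t+1}=x_t-(\gamma/L)u_t$. Here $u_t=\hat g_t/\|\hat g_t\|$, or any unit vector if $\hat g_t=0$.
> 2. *Shortlist.* Set $n=\min\{K,\lceil24\ell\rceil\}$. If $n=K$, the candidates are $x_1,\dots,x_K$. Otherwise draw $n$ of these uniformly with replacement.
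> 3. *Select.* Set $R=\lceil\log_2n\rceil$, $w=\frac1{4(R+1)}$, $s=8(1+3\ell/n)$ and $\nu=\lceil s/(2w^2)\rceil$. A *toss* of $x$ is a fresh run of $\mathrm{Test}(x,\varepsilon,2)$. Take the candidates one at a time. At level $j=0,\dots,R$, toss the current candidate $\nu2^j$ times, and discard it if its pass frequency is below $\theta_j=\frac34-(2j+1)w$.
> 4. Output the first candidate that survives level $R$. If there is none, or if the number of tosses is about to exceed $16n\nu$, output $0$.

In the next three statements, $\varepsilon\le\varepsilon_0/2$ and $\ell\ge1$.

**Proposition 3.2 (Descent).** *With probability at least $1-e^{-3\ell}$, at least half of $x_1,\dots,x_K$ are good.*

**Proposition 3.3 (Selection).** *Given any list of $n$ candidates of which at least $n/4$ are good, Steps 3 and 4 output a bad point with probability at most $e^{-3\ell}$.*

**Theorem 3.4 (Guarantee of DS).** *$\mathrm{DS}(\varepsilon,\ell)$ is $(\varepsilon,e^{-\ell})$-correct and always makes $O(bN+A\ell)$ queries.*

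The proofs are in Appendix B. Confidence therefore costs only a constant factor as long as $\ell\lesssim bN/A$. Beyond that point each unit of $\ell$ costs order $A$ queries, and the next section shows that this cannot be improved.

## 4 From Hidden Slopes to Lower Bounds

The two terms of $A$ correspond to two ways in which noise can hide a slope.

**A slope that appears slowly.** Suppose the observed gradient near a point rises by about $\varepsilon/\ln N$ each time the number of queries there doubles. Rarely queried points look stationary but are unverified, while heavily queried points no longer look stationary. Most queries at a point fall within its last few doublings. The observations therefore differ from the gradients of one fixed function by only about $\varepsilon/\ln N$ per query.

Gong & Sellke (2023) use such a drift for bandit arms drawn independently from a reservoir. Here the drift must be consistent with a smooth function that is bounded below.

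**Theorem 4.1 (Staircase bound).** *Let $\varepsilon\le c\,\varepsilon_0$. For every algorithm with budget $T$ there is a one-dimensional instance on which*
$$\mathbb P\big(|f'(\hat x)|>\varepsilon\big)\ge\exp\Big(-\frac{CT}{b\ln^2N}-C\sqrt N\ln^2N\Big).$$
*For $p=2$, the instance can be chosen with $|g-f'(x)|\le\sigma$ almost surely.*

**A cliff that is never seen.** Measure length in units of $\varepsilon/L$. A function can descend with slope $2\varepsilon$ for about $N$ units and regain the lost height within about $\sqrt N$ units. Heavy-tailed noise can conceal this cliff at a cost that is only logarithmic in its steepness. An algorithm that has not seen the cliff typically places only an $O(1/\sqrt N)$ fraction of its queries there.

**Theorem 4.2 (Cliff bound).** *Let $\sigma^2\le\Delta L$ and $N\ge256$. For every algorithm with budget $T$ there is a one-dimensional instance on which*
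$$\mathbb P\big(|f'(\hat x)|>\varepsilon\big)\ge\tfrac14e^{-32T/J}.$$

Both theorems are proved in Appendix C. We also need the following bound, which Appendix E derives from known in-expectation lower bounds and a two-point argument.

**Proposition 4.3.** *For $\varepsilon\le c\,\varepsilon_0$ and $\delta\le1/4$, we have $T_{\rm FC}(\varepsilon,\delta)\gtrsim bN+b\ln(1/\delta)$.*

*Proof of Theorem 3.1.* Theorem 3.4 gives the upper bound. Let $T=T_{\rm FB}(\varepsilon,\delta)$ and $\ell=\ln(1/\delta)$. Proposition 4.3 gives $T\gtrsim bN$. Theorem 4.1 then gives
$$b\ell\ln^2N\lesssim T+b\sqrt N\ln^4N\lesssim T .$$
If $\Delta L\le\sigma^2$, then $J\ell\le2b\ell\lesssim T$ by (1). Otherwise Theorem 4.2 and (1) give $J\ell\le32T+J\ln4\lesssim T$. ∎

## 5 From One Confidence Level to All of Them

Algorithm 1 is tuned to one pair $(\varepsilon,\delta)$. We now give an algorithm that receives only the budget and whose output has an optimal tail at every $\varepsilon$.

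It moves through finer and finer accuracies, repeating an attempt at each until a test certifies the result. Choosing confidence levels from the budget and cutting off self-certifying runs are also the devices of the bandit reduction of Balagopalan et al. (2026), which loses a logarithmic factor. Here there is no loss. The optimal exponent at the $k$-th accuracy already contains a factor $1/\ln^2N\le1/k^2$. Certifying that accuracy therefore needs only a $1/k^2$ share of the budget, and these shares are summable.

Let $\varepsilon_k=2^{-k}\varepsilon_0$ for $k\ge1$, and let $b_k,N_k,A_k$ be the corresponding parameters. The constants $C_1$ and $\alpha$ are fixed in Appendix D.

> **Algorithm 2: $\mathrm{Ladder}(T)$**
>
> 1. Let $\bar k$ be the largest $k\ge1$ with $b_kN_k\le\alpha T$. If there is none, output $0$. For $k\le\bar k$, set $y_k=0$ and
> $$t_k=\alpha T/k^2+b_kN_k,\qquad s_k=C_1t_k/A_k,\qquad v_k=C_1t_k/b_k .$$
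> 2. *Climb.* For $k=1,\dots,\bar k$, repeat $x\leftarrow\mathrm{DS}(\varepsilon_k/2,s_k)$ until $\mathrm{Test}(x,\varepsilon_k,v_k)$ passes, and then set $y_k=x$. End this step early if it is about to exceed $T/2$ queries.
> 3. *Playoff.* For $j=\lfloor\log_2\bar k\rfloor,\dots,0$, the contestants are the $y_k$ with $2^j\le k<2^{j+1}$ and the previous round's winner, if any. Estimate each contestant's gradient by $\mathrm{Est}$ with $m_j=\lfloor T/(8\cdot4^j)\rfloor$ queries. The smallest estimated norm wins.
> 4. Output the winner of round $0$.

**Theorem 5.1 (Guarantee of Ladder).** *$\mathrm{Ladder}(T)$ makes at most $T$ queries. On every instance, and for every $\varepsilon\le\varepsilon_0/2$ with $T\ge CbN$,*
$$\mathbb P\big(\|\nabla f(\hat x)\|>\varepsilon\big)\le e^{-cT/A}.$$

The proof is in Appendix D. In the range of Theorem 3.1, $\mathrm{Ladder}(T)$ is thus $(\varepsilon,\delta)$-correct for every pair with $T\ge C\,T_{\rm FB}(\varepsilon,\delta)$.

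## 6 Applications

### 6.1 The Minimax Error Exponent

Let $\delta^*(T,\varepsilon)$ be the infimum, over algorithms with budget $T$, of the worst-case probability of returning a point that is not $\varepsilon$-stationary.

**Corollary 6.1.** *If $\varepsilon\le c\,\varepsilon_0$ and $T\ge CbN$, then $\delta^*(T,\varepsilon)=\exp(-\Theta(T/A))$.*

*Proof.* Theorem 5.1 bounds $\delta^*$ from above. Since $T\ge CbN$, we have $\sqrt N\ln^2N\lesssim T/(b\ln^2N)$ and $1\lesssim T/J$. If $J\le2b\ln^2N$, apply Theorem 4.1. Otherwise $\Delta L>\sigma^2$ by (1), and Theorem 4.2 applies. ∎

### 6.2 Sub-Gaussian Noise

Take $p=2$ and restrict to oracles with $\mathbb E\exp(\|g-\nabla f(x)\|^2/\sigma^2)\le e$. Write $\delta^*_{\rm sG}$ for the minimax failure probability over this class.

**Corollary 6.2.** *If $\varepsilon\le c\,\varepsilon_0$ and $T\ge C\Delta L\sigma^2/\varepsilon^4$, then*
$$\delta^*_{\rm sG}(T,\varepsilon)=\exp\Big(-\Theta\Big(\frac{T\varepsilon^2}{\sigma^2\ln^2(\Delta L/\varepsilon^2)}\Big)\Big).$$

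*Proof.* The lower bound on $\delta^*_{\rm sG}$ is the bounded-noise case of Theorem 4.1.

For the upper bound, let $\mathrm{Est}$ be the sample mean. For $\lambda\ge0$, its error exceeds $\sqrt2(1+\lambda)\sigma/\sqrt m$ with probability at most $e^{-\lambda^2/3}$ (Juditsky & Nemirovski, 2008). Hence Lemma 2.1 holds with $r^2/\sigma^2$ in place of $h(r)$ and $c_0=1/24$.

With this replacement, $h(r)/r$ is increasing. In the proof of Proposition 3.2 we then have $\kappa=h(a)/a$ and $\gamma\kappa\gtrsim1/b$, and the other steps are unchanged. Theorems 3.4 and 5.1 therefore hold with $J$ replaced by $0$. ∎

So no rule for returning a point can match the $bN+b\ell$ bound known for the average over SGD iterates. Moreover, finite variance and sub-Gaussian tails give exponents of different orders when $J\gg b\ln^2N$. In mean estimation at accuracy $\varepsilon\le\sigma$ they give the same order.

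### 6.3 Hard Budgets versus Expected Budgets

**Theorem 6.3.** *For $\varepsilon\le c\,\varepsilon_0$ and $\delta\le1/4$, we have $T_{\rm FC}(\varepsilon,\delta)\asymp bN+b\ln(1/\delta)$.*

*Proof.* The lower bound is Proposition 4.3. For the upper bound, let $\ell=\ln(1/\delta)$. In round $i=1,2,\dots$, compute $x=\mathrm{DS}(\varepsilon/2,2)$ and output it if $\mathrm{Test}(x,\varepsilon,\ell+i)$ passes.

A bad point is output with probability at most $\sum_ie^{-\ell-i}\le\delta$. Each round ends the run with probability at least $1-2e^{-2}>1/2$. Round $i$ costs $O(bN+b(\ell+i))$ queries by (1), so the expected cost is $O(bN+b\ell)$. ∎

For $\ell\ge N$ this gives $T_{\rm FB}/T_{\rm FC}\asymp\ln^2N+J/b$. When $\sigma/\varepsilon$ is a constant, the ratio is of order $\sqrt N/\ln N$.

The gap reflects the upper tail of the stopping time. If an $(\varepsilon,\delta)$-correct algorithm stops by time $T$ with probability $1-\delta$ on every instance, truncating it shows that $T\ge T_{\rm FB}(\varepsilon,2\delta)$.

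## 7 Conclusion

We determined the cost of returning one stationary point at every confidence level $\delta\le1/4$, under both hard and expected budgets. Under a hard budget, the cost per unit of $\ln(1/\delta)$ exceeds that of mean estimation by a squared logarithm, and by more under heavy tails.

Three questions remain. Our bounds leave the constant in the exponent undetermined and do not cover the low-noise regime $\sigma\lesssim\varepsilon$. Our algorithms use $\Delta$, $L$ and $\sigma$, and we do not know whether the exponent can be attained without them. Finally, the exponent may change when noisy function values or variance reduction are available.

# Appendix

## A Related Work

The closest techniques come from infinite-armed bandits. Grossman & Moshkovitz (2016) proposed moving thresholds for finding a biased coin with $O(\ell\ln^2\ell)$ tosses. Gong & Sellke (2023) gave a complete analysis of this idea and proved that the rate is asymptotically optimal under a fixed budget. They also showed that $O(\ell)$ tosses suffice in expectation. Proposition 3.3 is a finite-list version of that upper bound, and we claim no novelty for its mechanism.

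Their lower bound does not directly apply to optimization. An optimizer can follow gradients and use the global constraint $f(0)-\inf f\le\Delta$. The answer is also different: failure decays exponentially in $T$, with $\ln^2N$ in place of their $\ln^2T$. Theorem 4.1 meets the global constraint with a periodic construction and is non-asymptotic. We know of no earlier counterpart to Theorem 4.2 or to the matching exponent in Proposition 3.2.

For heavy-tailed nonconvex problems, Cutkosky & Mehta (2021), Nguyen et al. (2023) and Hübler et al. (2025) analyze clipped or normalized methods. Their high-probability bounds concern an average over iterates and multiply the leading term by a power of $\ln(1/\delta)$. The one-step inequality (2) below is standard in the analysis of normalized methods. Madden et al. (2024) give a post-processing step that selects one iterate under sub-Weibull noise. For nonsmooth convex problems, sharp heavy-tailed high-probability rates are known (Zhang et al., 2026). Iterates can be averaged there, so no selection problem arises.

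The reduction of Balagopalan et al. (2026) turns fixed-confidence guarantees for best-arm identification into fixed-budget ones. It starts from a high-probability bound on the stopping time, so it is consistent with the separation in Section 6.3.

Lemma 2.1 combines the metric median of means (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016) with Lepski-type aggregation over confidence levels, as in Devroye et al. (2016).

## B The Tuned Algorithm: DS

### Proof of Proposition 3.2

Let $\eta=\gamma/L$, $e_t=\hat g_t-\nabla f(x_t)$, $G=\gamma\sqrt{6K}$ and $Z_t=\min\{\|e_t\|,G\}$. Since $2\Delta L\le K\gamma^2\le3\Delta L$, we have $\sqrt{\Delta L}\le G\le5\sqrt{\Delta L}$.

**Step 1: if $\sum_tZ_t\le K\gamma$, then at least half of the iterates are good.**

We have $\langle\nabla f(x_t),u_t\rangle\ge\|\hat g_t\|-\|e_t\|\ge\|\nabla f(x_t)\|-2\|e_t\|$. We also have $\langle\nabla f(x_t),u_t\rangle\ge-\|\nabla f(x_t)\|$. Smoothness therefore gives

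$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\min\{\|e_t\|,\|\nabla f(x_t)\|\}+L\eta^2/2. \tag{2}$$

We show by induction that $\|\nabla f(x_t)\|\le G$ for all $t$, using the standard inequality $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$. The claim holds at $t=1$ because $2L\Delta\le G^2$. If it holds up to time $t$, then at each step $i\le t$ the minimum in (2) is at most $Z_i$. Summing gives

$$f(x_{t+1})-\inf f+\eta\sum_{i\le t}\|\nabla f(x_i)\|\le\Delta+2\eta K\gamma+\frac{KL\eta^2}2\le\frac{3K\gamma^2}L .$$

Hence $\|\nabla f(x_{t+1})\|^2\le6K\gamma^2=G^2$, which completes the induction.

At $t=K$ the display gives $\sum_i\|\nabla f(x_i)\|\le3K\gamma$. So at most half of the gradient norms exceed $6\gamma=\varepsilon/2$.

**Step 2: a linear lower bound on $h$.**

Put $v=(r/\sigma)^q$. The derivative of $h(r)/r$ has the sign of $\psi(v)=qv/(1+v)-\ln(1+v)$. We have $\psi(0)=0$ and $\psi'(v)=(q-1-v)/(1+v)^2$, so $\psi$ is first positive and then negative. Thus $h(r)/r$ first increases and then decreases. With $a=\gamma/4$, it follows that

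$$h(r)\ge\kappa r\quad\text{for }r\in[a,G],\qquad\text{where }\kappa=\min\{h(a)/a,\;h(G)/G\}.$$

**Step 3: concentration.**

Let $M=c_0m/2$ and $\lambda=M\kappa$. For large enough $C$ in the definition of $m$, we have $M\ge2(\sigma/a)^q\ge1$. Bernoulli's inequality then gives $e^{-Mh(r)}\le(\sigma/r)^q/M$. Conditionally on the past, Lemma 2.1 and Step 2 give

$$
\begin{aligned}
\mathbb E e^{\lambda Z_t}
&\le e^{\lambda a}+\int_a^G\lambda e^{\lambda r}\cdot2e^{-2Mh(r)}\,dr
\le e^{\lambda a}+2\lambda\int_a^\infty e^{-Mh(r)}\,dr\\
&\le e^{\lambda a}+\frac{2\lambda a\,(\sigma/a)^q}{M(q-1)}
\le e^{\lambda a}+\lambda a\le e^{2\lambda a}=e^{\lambda\gamma/2}.
\end{aligned}
$$

Iterating over $t$ and applying Markov's inequality,

$$\mathbb P\Big(\sum_tZ_t>K\gamma\Big)\le e^{-\lambda K\gamma/2}=e^{-c_0mK\gamma\kappa/4}.$$

Finally, $\gamma\kappa\ge\min\{4h(\varepsilon/48),\,1/(60J)\}\gtrsim1/(b+J)$ and $mK\ge C(b+J)\ell$. For large $C$ the probability is at most $e^{-3\ell}$. ∎

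### Proof of Proposition 3.3

Draw the tosses of all candidates at all levels in advance. Let $\beta_i$ be the probability that a toss of candidate $i$ passes. It is at least $3/4$ for a good candidate and at most $1/4$ for a bad one.

By Hoeffding's inequality, the frequency at level $j$ deviates from $\beta_i$ by at least $w$ in a given direction with probability at most $e^{-s2^j}$. The thresholds satisfy $\theta_0=\frac34-w$, $\theta_R=\frac14+w$ and $\theta_{j-1}-\theta_j=2w$. We bound three events.

**(i) Some bad candidate passes level $R$.** This has probability at most $ne^{-s2^R}\le ne^{-sn}$.

**(ii) Every good candidate fails some level.** One good candidate does so with probability at most $\sum_je^{-s2^j}\le e^{-s/2}$, as $s\ge8$. By independence, the event has probability at most $e^{-sn/8}$.

**(iii) Discarded candidates use many tosses.** Let $W_i=2^j$ if candidate $i$ first fails at level $j$, and let $W_i=0$ if it never fails. The event is $\sum_iW_i>6n$.

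For $j\ge1$, the outcome $W_i=2^j$ requires passing level $j-1$ and failing level $j$. If $\beta_i\le\theta_{j-1}-w$, the first has probability at most $e^{-s2^{j-1}}$. Otherwise $\beta_i>\theta_j+w$, and the second has probability at most $e^{-s2^j}$. So for every candidate,

$$\mathbb Ee^{sW_i/4}\le e^{s/4}+\sum_{j\ge1}e^{-s2^j/4}\le e^{s/2}.$$

Therefore $\mathbb P(\sum_iW_i>6n)\le e^{sn/2-3sn/2}=e^{-sn}$.

Suppose none of the three events occurs. Some candidate survives, and no survivor is bad. Reaching and accepting the first survivor takes at most $2\nu\sum_iW_i+2^{R+1}\nu\le16n\nu$ tosses, so it is output.

Since $sn=8(n+3\ell)$ and $n\ge2$, the three probabilities sum to at most $e^{-3\ell}\big((n+1)e^{-8n}+e^{-n}\big)\le e^{-3\ell}$. ∎

### Proof of Theorem 3.4

Suppose at least half of the iterates are good. If $n<K$, Hoeffding's inequality shows that fewer than $n/4$ candidates are good with probability at most $e^{-n/8}\le e^{-3\ell}$. With Propositions 3.2 and 3.3, the total failure probability is at most $3e^{-3\ell}\le e^{-\ell}$.

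Since $K\asymp N$, the descent uses $Km\lesssim bN+(b+J)\ell$ queries. Since $n\lesssim\min\{\ell,N\}$, the selection uses $O(bn\nu)\lesssim b(n+\ell)\ln^2n\lesssim b\ell\ln^2N$ queries. ∎

## C The Two Lower Bounds

### C.1 A family of oracles

Let $\varepsilon\le\sigma/48$ and $\pi=(24\varepsilon/\sigma)^q$. Then $\pi\le1/4$ and $\pi\asymp1/b$. For $|y|\le4\varepsilon$, let $D_y$ be the law of

$$\frac{8\varepsilon}\pi(B-\pi),\qquad B\sim\mathrm{Bernoulli}(\beta_y),\qquad\beta_y=\pi\Big(1+\frac y{8\varepsilon}\Big)\in\Big[\frac\pi2,\frac{3\pi}2\Big].$$

Its mean is $y$. Its central $p$-th moment is at most $(8\varepsilon/\pi)^p\cdot2\beta_y\le(24\varepsilon)^p\pi^{1-p}=\sigma^p$. All these laws have the same two-point support, and

$$\chi^2(D_{y'}\,\|\,D_y)=\frac{(\beta_{y'}-\beta_y)^2}{\beta_y(1-\beta_y)}\le\frac{\pi(y'-y)^2}{16\varepsilon^2}. \tag{3}$$

For $p=2$ we may instead take the law on $\{\pm\sigma/2\}$ with mean $y$. Its noise is at most $\sigma$ in absolute value. Its $\chi^2$-divergence is at most $5(y'-y)^2/\sigma^2$, so (3) still holds.

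### C.2 Proof of Theorem 4.1

**The instances.** Let

$$R=\lfloor\tfrac12\log_2N\rfloor,\qquad S=2^{R+2}R,\qquad\rho=4\varepsilon/R,\qquad w=4\varepsilon/L .$$

For small $c$ we have $R\ge2$ and $S\le2\sqrt N\log_2N\le N/16$. Call the residues modulo $S$ *sites*.

For $z\in\{0,\dots,R\}^S$, let $\phi_z$ be the piecewise linear function of period $Sw$ that interpolates $\phi_z(iw)=\rho z_{i\bmod S}$. Its average over a period is $\bar\phi_z=\frac\rho S\sum_iz_i$. Define

$$f_z(x)=\int_0^x\big(\phi_z(u)-\bar\phi_z\big)\,du .$$

Then $f_z$ is periodic, $f_z'$ is $L$-Lipschitz and $|f_z'|\le4\varepsilon$. Hence $f_z(0)-\inf f_z\le4\varepsilon Sw\le\Delta$. With the oracle $D_{f_z'(x)}$, this is a valid instance.

Assume without loss of generality that the algorithm makes exactly $T\ge1$ queries $x_1,\dots,x_T$. Let $\mathbb P_z$ be the law of the transcript on instance $z$, including the algorithm's random seed.

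**A reference process.** A point in $[iw,(i+1)w)$ *touches* sites $i$ and $i+1$ modulo $S$. Let $n_0=T/2^R$. A site that has been touched by $n$ queries has level

$$\mathrm{lev}(n)=\#\{j\in\{0,\dots,R-1\}:n>2^jn_0\}.$$

Let $z^t$ be the vector of levels after counting query $t$. Under the reference law $\mathbb Q$, query $t$ is answered by a sample from $D_{\phi_{z^t}(x_t)}$.

Obtain $z^*$ from $z^T$ by raising the two sites touched by $\hat x$ to level $R$. Thus $z^*$ is a function of the transcript. The next two claims hold for every transcript.

**Claim 1.** *$\bar\phi_{z^*}\le\rho$ and $f_{z^*}'(\hat x)\ge2\varepsilon$.*

There are $2T$ touches, so at most $2T/n_0=2^{R+1}$ sites have positive level in $z^T$. Hence $z^*$ has at most $2^{R+2}=S/R$ nonzero entries, and $\bar\phi_{z^*}\le\rho$. Since $\phi_{z^*}(\hat x)=4\varepsilon$ and $\rho\le2\varepsilon$, the claim follows.

**Claim 2.** *$\sum_{t=1}^T\big(f_{z^*}'(x_t)-\phi_{z^t}(x_t)\big)^2\le37\rho^2T$.*

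If $x_t$ touches site $i$, call $z_i^*-z_i^t\ge0$ the *deficit* of that touch. The difference $\phi_{z^*}(x_t)-\phi_{z^t}(x_t)$ is $\rho$ times a convex combination of the two deficits at time $t$. Also $0\le\bar\phi_{z^*}\le\rho$. So the $t$-th summand is at most $\rho^2$ times one plus the sum of the two squared deficits. We now sum the squared deficits site by site.

Consider a site not touched by $\hat x$, with $n_i$ touches in total and final level $k$. If its $n$-th touch has deficit $j\ge1$, then $n\le2^{k-j}n_0<2^{1-j}n_i$. Its squared deficits therefore sum to at most $n_i\sum_{j\ge1}j^22^{1-j}=12n_i$.

For each of the two sites touched by $\hat x$, deficit $j\ge1$ implies $n\le2^{R-j}n_0=2^{-j}T$. Its squared deficits sum to at most $6T$.

Since $\sum_in_i=2T$, the total is at most $\rho^2(T+24T+12T)$. This proves the claim.

**Change of measure.** Fix $z$ such that $E=\{z^*=z\}$ has $\mathbb Q(E)\ge(R+1)^{-S}$. Let $\Lambda_t$ be the likelihood ratio $d\mathbb Q/d\mathbb P_z$ of the first $t$ answers, and let

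$$\chi_t^2=\chi^2\big(D_{\phi_{z^t}(x_t)}\,\|\,D_{f_z'(x_t)}\big).$$

This quantity is determined before the $t$-th answer. Hence $\Lambda_t^2\prod_{u\le t}(1+\chi_u^2)^{-1}$ is a $\mathbb P_z$-martingale with mean one.

On $E$, Claim 2 and (3) give $\sum_t\chi_t^2\le37\pi T/R^2$. Therefore $\mathbb E_z[\Lambda_T^2\mathbf 1_E]\le e^{37\pi T/R^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb P_z(E)\ge\frac{\mathbb Q(E)^2}{\mathbb E_z[\Lambda_T^2\mathbf 1_E]}\ge\exp\Big(-\frac{37\pi T}{R^2}-2S\ln(R+1)\Big).$$

By Claim 1, the algorithm fails on $f_z$ whenever $E$ occurs. The theorem follows because $\pi\asymp1/b$, $R\asymp\ln N$ and $S\ln(R+1)\lesssim\sqrt N\ln^2N$. ∎

### C.3 Proof of Theorem 4.2

**The instances.** Let $M=\lfloor\sqrt N/4\rfloor\ge4$, $G=4\varepsilon M\le\sqrt{\Delta L}$ and $w=2G/L$. For $i\in\{0,\dots,M-1\}$, *window* $i$ is the set $[iw,(i+1)w)+Mw\mathbb Z$. Let $u_i$ vanish outside window $i$ and be a symmetric tent of height $G$ on each of its intervals.

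Define $f_i$ by $f_i(0)=0$ and $f_i'=u_i-2\varepsilon$. The tents have slope $\pm L$, so $f_i'$ is $L$-Lipschitz. Each tent has area $Gw/2=2\varepsilon Mw$, so $f_i$ has period $Mw$. Its total decrease over a period is at most $2\varepsilon Mw=G^2/L\le\Delta$.

Let $\zeta=\frac12(\sigma/\sqrt{\Delta L})^p\le\frac12$. At $x$, the oracle returns $-2\varepsilon$ with probability $\zeta$, and $-2\varepsilon+u_i(x)/(1-\zeta)$ otherwise. It is unbiased, and its central $p$-th moment is

$$u_i(x)^p\,\zeta\Big(1+\Big(\frac\zeta{1-\zeta}\Big)^{p-1}\Big)\le2\zeta G^p\le\sigma^p .$$

Outside window $i$ it always returns $-2\varepsilon$.

**The bound.** Fix the algorithm's seed, and consider the run in which every answer is $-2\varepsilon$. At least $M/2$ windows receive at most $2T/M$ queries. At most one of them contains the output, which leaves at least $M/4$ windows.

For each such window $i$, instance $i$ reproduces this run with probability at least $\zeta^{2T/M}$. When it does, $f_i'(\hat x)=-2\varepsilon$. Averaging over the seed and a uniform $i$ shows that some instance has failure probability at least $\frac14\zeta^{2T/M}$.

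Finally, $M\ge\sqrt N/8$ and $\ln(1/\zeta)=\ln2+p\ln(\sqrt{\Delta L}/\sigma)\le2h(\sqrt{\Delta L})$. Hence $\zeta^{2T/M}\ge e^{-32T/J}$. ∎

## D The Algorithm for All Confidence Levels: Ladder

We prove Theorem 5.1. Since $N_k\ge4^k$, we have

$$A_k\ge k^2b_k. \tag{4}$$

By (1), we can fix $C_1$ so that $A_k\le C_1b_kN_k/4$ for all $k$. Then $v_k\ge s_k\ge4$.

An *attempt* at rung $k$ is one call of DS followed by one test. By Theorem 3.4, it costs at most $C_2t_k$ queries, where $C_2\ge1$ does not depend on $\alpha$. Its test fails with probability at most $e^{-s_k}+e^{-v_k}\le2e^{-s_k}$. Set $\alpha=1/(12C_2)$.

**Budget.** The climb uses at most $T/2$ queries. Round $j$ of the playoff has at most $2^{j+1}$ contestants, so the playoff uses at most $\sum_j2^{j+1}T/(8\cdot4^j)\le T/2$ queries. Also $4^j\le\bar k^2\le\alpha T\le T/8$, so $m_j\ge T/(16\cdot4^j)$.

**The climb.** Fix $k\le\bar k$, and consider the climb without early termination. Let $F_j$ be the number of failed attempts at rung $j$. These variables are independent, and

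$$\mathbb Ee^{s_jF_j/2}\le\sum_{n\ge0}\big(2e^{-s_j/2}\big)^n\le2 .$$

The products $b_jN_j$ grow by a factor of at least $16$ per rung, so $\sum_{j\le k}t_j\le3\alpha T$. The successful attempts thus cost at most $T/4$ in total.

If rung $k$ is not completed within $T/2$ queries, then $\sum_{j\le k}t_jF_j>T/(4C_2)=3\alpha T$. Since $A_j\le A_k$, this implies $\sum_{j\le k}s_jF_j>3C_1\alpha T/A_k$. By Markov's inequality, this has probability at most $2^ke^{-C_1\alpha T/A_k}$.

The probability that rung $k$ accepts a point with gradient norm above $\varepsilon_k$ is at most $\sum_{n\ge0}(2e^{-s_k})^ne^{-v_k}\le2e^{-v_k}$. By (4), $v_k\ge C_1\alpha T/A_k$. Altogether,

$$\mathbb P\big(\|\nabla f(y_k)\|>\varepsilon_k\big)\le(2^k+2)\,e^{-C_1\alpha T/A_k}. \tag{5}$$

**The playoff.** Let $i=\lfloor\log_2k\rfloor$, and let $r_j=2^{-(i-j)/q}\varepsilon_k$ for $j\le i$. Suppose every estimate in every round $j\le i$ has error at most $r_j$. Then the winner of round $j$ has gradient norm within $2r_j$ of the best contestant's. Since $y_k$ enters in round $i$,

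$$\|\nabla f(\hat x)\|\le\|\nabla f(y_k)\|+2\sum_{j\le i}r_j\le\|\nabla f(y_k)\|+4q\varepsilon_k .$$

These rounds contain at most $4k$ estimates, and by (4),

$$m_jh(r_j)\ge\frac T{16\cdot4^j}\cdot\frac{2^{j-i}}{2b_k}\ge\frac T{32k^2b_k}\ge\frac T{32A_k}.$$

Lemma 2.1 and (5) now give, for a constant $c_1$,

$$\mathbb P\big(\|\nabla f(\hat x)\|>5q\varepsilon_k\big)\le(2^k+2+8k)\,e^{-c_1T/A_k}. \tag{6}$$

**Choice of $k$.** Given $\varepsilon$, take the least $k$ with $5q\varepsilon_k\le\varepsilon$. Then $\varepsilon_k>\varepsilon/(10q)$, so $b_kN_k\lesssim bN$ and $A_k\lesssim A$.

If $T\ge CbN$ with $C$ large, then $k\le\bar k$. By (1), $T/A_k\gtrsim2^k\,T/(b_kN_k)$. For large $C$, the prefactor in (6) is therefore at most $e^{c_1T/(2A_k)}$, and the theorem follows. ∎

## E The Fixed-Confidence Lower Bound

We prove Proposition 4.3 using the following published result, restated in our notation.

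**Fact E.1** (Arjevani et al., 2023, Theorem 3, for $p=2$; Liu, 2025, Theorem 11, for $p\in(1,2]$). *There is $c_2>0$ such that the following holds for all $\varepsilon'\le c_2\varepsilon_0$. Any randomized fixed-budget algorithm that guarantees $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon'$ on all instances has budget at least $c_2\Delta L\sigma^q/(\varepsilon')^{q+2}$.*

Take an $(\varepsilon,\delta)$-correct algorithm whose expected number of queries is at most $\bar\tau$ on every instance.

**The term $bN$.** Let $T_0\asymp bN$ be the bound of Fact E.1 at $\varepsilon'=3\varepsilon$. We build a fixed-budget algorithm with expected gradient norm at most $3\varepsilon$.

First run the descent of Algorithm 1 with $\gamma=C_3\varepsilon$ and $K=\lceil2\Delta L/\gamma^2\rceil$, using sample means of $\lceil(2\sigma/\gamma)^q\rceil$ queries. Lemma F.1 gives $\mathbb E\|e_t\|\le\gamma$. Summing (2) shows that a uniformly random iterate $y_0$ has $\mathbb E\|\nabla f(y_0)\|\le3C_3\varepsilon$. If $C_3\ge2$ and $N\ge C_3^2$, this costs at most $6bN/C_3^2$ queries. Fix $C_3$ so that this is at most $T_0/4$.

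Next run $k=\lceil\log_2(3C_3)\rceil$ independent copies of the given algorithm. Stop each after $\lfloor4\bar\tau\rfloor$ queries, with output $0$ if it has not finished. By Markov's inequality, each output $y_1,\dots,y_k$ is $\varepsilon$-stationary with probability at least $1/2$. By independence,

$$\mathbb E\min_{0\le i\le k}\|\nabla f(y_i)\|\le\varepsilon+2^{-k}\cdot3C_3\varepsilon\le2\varepsilon .$$

Finally, estimate each $\nabla f(y_i)$ by a sample mean with expected error at most $\varepsilon/(2(k+1))$, and output the point with the smallest estimated norm. Its expected gradient norm is at most $3\varepsilon$. This step costs $O(b)$ queries, which is at most $T_0/4$ when $c$ is small.

Fact E.1 now gives $4k\bar\tau\ge T_0/2$, so $\bar\tau\gtrsim bN$.

**The term $b\ln(1/\delta)$.** Let $f_\pm'(x)$ be $Lx\mp2\varepsilon$ clipped to $[-4\varepsilon,4\varepsilon]$, with oracle $D_{f_\pm'(x)}$. Both are valid instances, since $f_\pm(0)-\inf f_\pm=2\varepsilon^2/L\le\Delta$. Their sets of $\varepsilon$-stationary points are disjoint.

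By (3), each query contributes at most $\pi$ to the Kullback–Leibler divergence between the two transcript laws. The chain rule for stopped transcripts and data processing, as in Kaufmann et al. (2016, Lemma 1), give

$$\pi\bar\tau\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac13\ln\frac1\delta .$$

Since $\pi\asymp1/b$, the proposition follows. ∎

## F Lemmata

In this section, $X_1,X_2,\dots$ are i.i.d. vectors with mean $\mu$ and $\mathbb E\|X_1-\mu\|^p\le\sigma^p$.

**Lemma F.1.** *The average $\bar X$ of $m$ samples satisfies $\mathbb E\|\bar X-\mu\|\le2\sigma m^{-1/q}$.*

*Proof.* Let $Y_i=X_i-\mu$, and let $\xi_i$ be independent random signs. By symmetrization, Jensen's inequality and $p\le2$,

$$\mathbb E\Big\|\sum_iY_i\Big\|^p\le2^p\,\mathbb E\Big\|\sum_i\xi_iY_i\Big\|^p\le2^p\,\mathbb E\Big(\sum_i\|Y_i\|^2\Big)^{p/2}\le2^pm\sigma^p .$$

Take $p$-th roots and divide by $m$. ∎

**Proof of Lemma 2.1.** By discarding at most half of the samples, we may assume that $m$ is a power of two.

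*One estimator per scale.* For $k\in\{1,2,4,\dots,m\}$, split the samples into $k$ equal blocks. For each block mean, consider the smallest ball centered at it that contains more than $k/2$ block means. Let $\mu_k$ be the block mean with the smallest such ball.

If more than $k/2$ block means lie within $r/3$ of $\mu$, then the smallest ball has radius at most $2r/3$ and contains one of them. In that case $\|\mu_k-\mu\|\le r$.

Put $r_k=192\,\sigma(k/m)^{1/q}$. By Lemma F.1, a block mean is farther than $r/3$ from $\mu$ with probability at most $r_k/(32r)$. A union bound over subsets of blocks gives

$$\mathbb P(\|\mu_k-\mu\|>r)\le2^k\Big(\frac{r_k}{32r}\Big)^{k/2}=\Big(\frac{r_k}{8r}\Big)^{k/2}\qquad\text{for }r\ge r_k. \tag{7}$$

*Aggregation.* Let $\hat k$ be the least $k$ such that $\|\mu_k-\mu_{k'}\|\le2r_{k'}$ for all $k'\ge k$. It exists because $k=m$ qualifies. Output $\hat\mu=\mu_{\hat k}$.

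If $\|\mu_{k'}-\mu\|\le r_{k'}$ for all $k'\ge k$, then $\hat k\le k$ and $\|\hat\mu-\mu\|\le3r_k$. By (7) and $8>e^2$,

$$\mathbb P(\|\hat\mu-\mu\|>3r_k)\le\sum_{k'\ge k}e^{-k'}\le2e^{-k}. \tag{8}$$

*Case $r\le4r_m=768\sigma$.* Put $y=m(r/(4r_m))^q$, so that $mh(r)/768^q\le y\le m$. If $y\ge1$, choose a power of two $k\in(y/2,y]$. Then $3r_k\le r$, and (8) bounds the tail by $2e^{-y/2}$. If $y<1$, the same bound holds because it exceeds one.

*Case $r>768\sigma$.* We always have $\|\hat\mu-\mu_m\|\le2r_m\le r/2$. By (7),

$$\mathbb P(\|\hat\mu-\mu\|>r)\le(48\sigma/r)^{m/2}\le(r/\sigma)^{-m/6}\le e^{-mh(r)/(12q)} .$$

The two cases prove the lemma. ∎
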